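# Multiplicative Control Barrier Functions on Compact Constraint Sets: An Exact Existence Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Jayawardhana make the steering input of a unicycle appear in a safety constraint by multiplying the obstacle distance $D$ by a positive factor $e^{-P}$. We determine for which systems such a factor exists. The setting is a smooth control-affine system with an input matrix of constant rank, and a compact, regular constraint set whose constraints have no input in their first derivatives. We seek a smooth multiplier for which the barrier inequality holds with a positive margin and with inputs of order $1/D$. One exists if and only if the input fields alone can steer every incoming boundary state to an outgoing one, and they span a bundle with a nowhere-zero section over the incoming states. The second condition is automatic for linearly independent inputs. A single multiplier then serves all constraints, and the resulting quadratic program has a closed-form, locally Lipschitz solution that is safe from every collision-free state. The proof rests on an existence theorem for functions without critical points along an arbitrary, possibly non-integrable, distribution. For example, a constant-speed point in a bounded smooth domain of $\mathbb R^3$ has a multiplier exactly when every boundary surface is a torus, whereas an aircraft steered by roll and pitch rates always has one.

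## I. Introduction

Many autonomous vehicles avoid obstacles by steering rather than by stopping. Examples are fixed-wing aircraft, and wheeled robots whose speed is dictated by another task. The steering input does not appear in the derivative of the distance to an obstacle. Hence the distance cannot serve directly as a control barrier function (CBF) in the quadratic programming (QP) framework of [2].

Several remedies are available. High-order CBFs [3], [4], backstepping [5] and rectified CBFs [6] use higher derivatives of the constraint and certify a subset of the constraint set. They rely on relative degree conditions, which fail when a steered vehicle points straight at a wall (Remark III.8). Constructions based on left and right turning maneuvers [7], [8] handle particular planar vehicles. On the general question of existence, the converse theorems of [9] start from a set that is already known to be safe, and the topological results of [10], [11] give necessary conditions only.

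In their work on collision-free source seeking, Li and Jayawardhana [1] take another route. They replace the distance $D$ by $h=De^{-P}$, where $P$ depends on the heading. The input then appears in $\dot h$, while the zero set of $h$ remains that of $D$. (A multiplier also appears in [9, Example IV.1], to deal with an unbounded set.) They give two choices of $P$ for the unicycle. The first uses the speed as an additional state. The second is linear in the heading angle, so it is not single-valued. This raises a question that does not seem to have been asked: *for which systems and obstacles does a suitable smooth $P$ exist?*

We answer it for compact, regular constraint sets and input matrices of constant rank, when the input is absent from the first derivatives of the constraints. The contributions are:

1. A necessary and sufficient condition for a multiplier that satisfies the barrier inequality with a margin and with inputs of order $1/D$. No relative degree, feedback form or involutivity is assumed. For one constraint and independent inputs, the condition is equivalent to a property of open-loop evasive maneuvers.
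2. A closed-form, locally Lipschitz safety filter in which one multiplier makes all constraints compatible on the whole collision-free set.
3. A characterization of the compact sets on which some function has no critical point along a given distribution of constant rank.

The third result is the main step. Its classical cases are the full tangent bundle [12], [13] and a single vector field [14]. Bertelson [15] proved an h-principle for a class of open foliations. The flexibility arguments in [12], [13], [15] use diffeomorphisms that preserve the distribution, and a non-integrable distribution may have almost none. Convex integration does not apply to functions without critical points [16, Section 7]. We borrow the idea of pushing trouble out of the domain from [12], [13], and that of an out-and-back excursion from Wilson's plugs [17]. The new ingredient is to confine these excursions to thin walls over small spheres, where the failure to preserve the distribution becomes negligible.

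Section II formulates the problem. Section III constructs the multiplier and analyzes the filter. Section IV treats several vehicle models, and Section V concludes.

## II. Problem Formulation and Preliminaries

**Notations.** Smooth means $C^\infty$, and manifolds have no boundary. The Lie derivative of $h$ along $f$ is $L_fh$, and $L_gh$ is the row vector of derivatives along the columns of $g$. For an auxiliary vector field $Y$ we write $Yh$. We set $s_+=\max\{s,0\}$. When norms of tangent vectors are needed, the manifold is embedded in a Euclidean space.

### A. Problem Formulation

Consider the system
$$\dot\xi=f(\xi)+g(\xi)u,\qquad \xi\in\mathcal X,\quad u\in\mathbb R^m, \tag{1}$$
on a manifold $\mathcal X$, with constraint functions $D_1,\dots,D_q$. Let
$$D=\min_i D_i,\qquad \mathcal C=\{D\ge0\},\qquad \mathcal X_s=\{D>0\}.$$
The constraint $i$ is *active* at $\xi$ if $D_i(\xi)=0$.

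**Assumption II.1.** The maps $f$, $g$ and $D_i$ are smooth, $g$ has constant rank $r\ge1$, and $L_gD_i\equiv0$ for all $i$.

**Assumption II.2.** The set $\mathcal C$ is compact. It is also regular: at every point with $D=0$, some tangent vector $\nu$ satisfies $dD_i(\nu)>0$ for all active $i$.

The identity $L_gD_i=0$ holds for position constraints and steering inputs. An input that does enter $\dot D_i$ can be turned into a state, as in [1]. Compactness holds when the workspace is bounded and the remaining states are angles or attitudes.

**Definition II.1** (Admissible multiplier). Given a smooth $P:\mathcal X\to\mathbb R$, let $h_i=D_ie^{-P}$. The multiplier $e^{-P}$, or simply $P$, is *admissible* if there are $\gamma,\eta,\kappa>0$ such that at every $\xi\in\mathcal X_s$ some input with $\|u\|\le\kappa/D(\xi)$ satisfies
$$L_fh_i+L_gh_i\,u+\gamma h_i\ge\eta,\qquad i=1,\dots,q. \tag{2}$$

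**Remark II.2.** The margin $\eta$ absorbs small disturbances of the drift, since $dh_i$ is bounded on $\mathcal C$. The order $1/D$ cannot be improved. Indeed, $|\ddot D_i|\le c(1+\|u\|)$ on $\mathcal C$ for some $c$. So if $\dot D_i(0)=-s<0$, every collision-free input satisfies $1+\|u\|_\infty\ge s^2/(2cD_i(0))$.

*Multiplier existence problem:* Decide whether (1) has an admissible multiplier and, if so, obtain from it a feedback that keeps $\xi(t)\in\mathcal X_s$ for all $t\ge0$ and all $\xi(0)\in\mathcal X_s$.

### B. Incoming States and Horizontal Paths

The *incoming states* form the compact set
$$\mathcal I=\{\xi\in\mathcal C:\ D_i(\xi)=0\text{ and }L_fD_i(\xi)\le0\text{ for some }i\}.$$
The other states with $D=0$ are *outgoing*: all their active constraints are strictly increasing.

Let $\Delta$ be a distribution, that is, a smooth subbundle of a tangent bundle. A *horizontal field* is a smooth section of $\Delta$. A *horizontal path* is a finite concatenation of integral curves of horizontal fields. For a compact set $K$, consider two conditions.

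- **(E)** *Escape:* every point of $K$ is joined by a horizontal path to a point outside $K$.
- **(T)** *Topology:* $\Delta$ has a continuous nowhere-zero section over $K$.

For (1) we take $\Delta=\operatorname{im}g$ and $K=\mathcal I$. Horizontal paths preserve every $D_i$. Thus (E) says that the driftless system $\dot\xi=g(\xi)u$ can take each incoming state to an outgoing one. Since the complement of $\mathcal I$ is open, it does not matter whether piecewise constant or bounded measurable inputs are used.

## III. Control Design and Analysis

### A. The Relative Degree Condition

In [1], the multiplier is chosen so that $L_gh\ne0$ throughout the safe set. Under our assumptions this is impossible. The input fields preserve the compact level sets of $(D_1,\dots,D_q)$, and $L_gP=0$ wherever $P$ is maximal on one of them. What matters is the behavior of $P$ on $\mathcal I$.

**Proposition III.1.** Under Assumptions II.1 and II.2, a smooth $P$ is admissible if and only if $L_gP\ne0$ at every point of $\mathcal I$.

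*Proof.* After multiplication by $e^P$, inequality (2) reads
$$L_fD_i+(\gamma-L_fP)D_i-D_i\,L_gP\,u\ge\eta e^P. \tag{3}$$
On $\mathcal X_s$, these $q$ inequalities are equivalent to the single inequality
$$L_gP\,u\le\mu,\qquad \mu:=\gamma-L_fP+\min_i\frac{L_fD_i-\eta e^P}{D_i}. \tag{4}$$

Suppose that $P$ is admissible. Let $\xi_0\in\mathcal I$, with $D_i(\xi_0)=0$ and $L_fD_i(\xi_0)\le0$. Approach $\xi_0$ along a curve that issues from it in the direction $\nu$ of Assumption II.2. Along this curve $D>0$ and $D_i\le c'D$ for some constant $c'$. Passing to the limit in (3) gives $c'\kappa\|L_gP(\xi_0)\|\ge\eta e^{P(\xi_0)}>0$.

Conversely, choose $c>0$ with $\|L_gP\|>c$ on $\mathcal I$. The set $Z=\{\xi\in\mathcal C:\|L_gP\|\le c\}$ is compact and disjoint from $\mathcal I$. Hence $D_i$ has a positive lower bound on the compact subset of $Z$ where $L_fD_i-D_iL_fP\le0$. For large $\gamma$, it follows that $L_fD_i+(\gamma-L_fP)D_i>0$ on $Z$ for all $i$. For small $\eta$, these functions exceed $\eta e^P$ on $Z$. Therefore
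$$\text{at every point of }\mathcal X_s,\qquad \mu>0\quad\text{or}\quad\|L_gP\|>c. \tag{5}$$
If $\mu\ge0$, then $u=0$ satisfies (4). Otherwise $u=\mu L_gP^\top/\|L_gP\|^2$ does, and its norm is at most $|\mu|/c\le\kappa/D$ for a suitable $\kappa$. ∎

### B. Construction of the Multiplier

The problem is now purely geometric, and the following theorem solves it.

**Theorem III.2.** Let $\Delta$ be a distribution of constant rank $r\ge1$ on an $n$-dimensional manifold $M$, and let $K\subset M$ be compact. There is a smooth $P:M\to\mathbb R$ with $dP|_\Delta\ne0$ at every point of $K$ if and only if (E) and (T) hold.

The proof needs three lemmas. A vector field *clears* a compact set $F$ if none of its complete orbits $\mathbb R\to M$ lies in $F$. The first lemma is classical (compare [14, Theorem 6.4.1]).

**Lemma III.3.** A smooth field $Y$ clears $F$ if and only if $YP>0$ on $F$ for some smooth $P$. In that case $Y$ clears a compact neighborhood of $F$, and every field uniformly close to $Y$ on $F$ clears $F$.

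*Proof.* If $YP>0$ on $F$, then $P$ would be unbounded along a complete orbit in $F$, which is impossible.

Conversely, cut off $Y$ away from $F$ so that it has a complete flow $\phi_\tau$. No forward orbit stays in $F$, since its limit set would contain a complete orbit. By compactness, there is $T$ such that every orbit starting in $F$ leaves $F$ during $[0,T]$. Take a smooth $\chi\ge0$ whose zero set is $F$, and put
$$P(\xi)=\int_0^T(T-\tau)\,\chi(\phi_\tau\xi)\,d\tau .$$
Integration by parts gives $YP(\xi)=\int_0^T\chi(\phi_\tau\xi)\,d\tau>0$ for $\xi\in F$. The last assertions follow because this inequality is strict. ∎

The second lemma says that a curve of bounded acceleration cannot travel far along small spheres. In $\mathbb R^1$, a sphere is a pair of points.

**Lemma III.4.** Let $\Lambda>0$, and let $S\subset\mathbb R^k$ be a finite union of spheres of radius $\rho$. Then $S$ has an open neighborhood $U$ such that
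$$\int_0^1\mathbf 1_U(z(\tau))\,\|\dot z(\tau)\|\,d\tau\le2\sqrt{\Lambda\rho}$$
for every $C^2$ curve $z:[0,1]\to\mathbb R^k$ with $\|\dot z\|\le\Lambda$ and $\|\ddot z\|\le\Lambda$.

*Proof.* Otherwise, for each $j$ some curve $z_j$ violates the bound for the $1/j$-neighborhood $U_j$ of $S$. These curves meet $U_1$, so they are uniformly bounded. A subsequence converges in $C^1$ to a curve $z$ whose derivative is $\Lambda$-Lipschitz. If $z(\tau)\notin S$, then $z_j(\tau)\notin U_j$ for large $j$. The reverse Fatou lemma therefore gives
$$\int_0^1\mathbf 1_S(z)\|\dot z\|\,d\tau\ge2\sqrt{\Lambda\rho}.$$

Let $z_0$ be the center of one sphere, and put $\psi=\|z-z_0\|^2$. The derivative of a Lipschitz function vanishes almost everywhere on each of its level sets. Applying this to $\psi$ and then to $\dot\psi$, we get $\ddot\psi=0$ almost everywhere on $\{\psi=\rho^2\}$. At such times,
$$\|\dot z\|^2=-\langle z-z_0,\ddot z\rangle\le\Lambda\rho .$$
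So the integral above is at most $\sqrt{\Lambda\rho}$, a contradiction. ∎

Call a compact set *clearable* if it is cleared by a horizontal field that vanishes nowhere on $M$. For $r\ge2$, an *adapted chart* has coordinates $(w,z,y)\in\mathbb R\times\mathbb R^{r-1}\times\mathbb R^{n-r}$, ranging over a product of open intervals, in which
$$\Delta=\{dy=A(w,z,y)\,dz\} \tag{6}$$
for a smooth matrix $A$. In particular, $\partial_w$ is horizontal. A *box* is a product of open intervals with compact closure in such a chart.

**Lemma III.5.** Let $F$ be compact, and let $B=(w_-,w_+)\times B'$ be a box. Suppose that the slice $\{w_0\}\times\overline{B'}$ misses $F$ for some $w_0\in(w_-,w_+)$. If $F\setminus B$ is clearable, then so is $F$.

*Proof.* Let $Y$ be a nowhere-zero horizontal field that clears $F\setminus B$. Fix a closed box $Q$ in the chart that contains $\overline B$ in its interior. In the $(w,z,y)$ coordinates, $Y=(a,b,Ab)$ with $(a,b)\neq0$.

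*Step 1: General position.* We may assume that
$$z\text{ is nonconstant on every nontrivial orbit segment of }Y\text{ in }Q. \tag{7}$$
To see this, regard $b_1,Yb_1,\dots,Y^nb_1$ as functions on the space of $n$-jets of maps $(a,b)$. We have
$$Y^jb_1=d^jb_1[Y,\dots,Y]+\text{terms involving only derivatives of order less than }j.$$
So these $n+1$ functions are independent wherever $(a,b)\ne0$, and their common zero set there has codimension $n+1$. By Thom's jet transversality theorem [18, Chapter 3], an arbitrarily small perturbation of $(a,b)$ has an $n$-jet that avoids this set. Apply the perturbation with a cutoff equal to one near $Q$. The new field vanishes nowhere and, by Lemma III.3, still clears $F\setminus B$. Since $b_1=Yz_1$, it satisfies (7).

From now on, extend $z$ from a neighborhood of $Q$ to a smooth map on $M$, and put $b=Yz$ everywhere.

*Step 2: Correcting a diffeomorphism.* Let $\Phi$ be any diffeomorphism that is supported in the interior of $Q$ and changes only the coordinate $w$. Define
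$$\tilde Y=\big(a,\ b,\ (A\circ\Phi)\,b\big)\ \text{ on }Q,\qquad \tilde Y=Y\ \text{ elsewhere}.$$
This field is smooth and vanishes nowhere. Since $\Phi$ preserves $z$ and $y$, the vector $d\Phi(\tilde Y)$ has $z$-component $b$ and $y$-component $(A\circ\Phi)b$. By (6), $\Phi_*\tilde Y$ is a nowhere-zero horizontal field.

Moreover, $\tilde Yz=b$ everywhere, and
$$\|\tilde Y-Y\|\le\Lambda_0\|b\|\,\mathbf 1_{\{\Phi\ne\mathrm{id}\}}, \tag{8}$$
where $\Lambda_0$ does not depend on $\Phi$. No derivative of $\Phi$ enters this bound. Consequently there is a constant $\Lambda$, also independent of $\Phi$, that bounds $\|\dot\xi\|$, $\|\dot z\|=\|b\|$ and $\|\ddot z\|=\|db(\tilde Y)\|$ along every orbit of $\tilde Y$ in $F\cup Q$.

*Step 3: Thin walls.* For $\rho>0$, cover $z(Q)$ by finitely many open balls of radius $\rho$. Let $S_\rho$ be the union of their boundary spheres, and let $U_\rho$ be given by Lemma III.4. Choose two smooth cutoffs:

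- $\chi$ is supported in the interior of $Q$ and equals one on $\overline B$;
- $\lambda$ is supported in $U_\rho$ and equals one on $S_\rho$.

Let $\Phi_\rho$ be the time-$N$ map of the field $\chi\,\lambda(z)\,(w_0-w)\,\partial_w$. It fixes every point outside $Q\cap z^{-1}(U_\rho)$. On $B\cap z^{-1}(S_\rho)$ it sends $w$ to $w_0+e^{-N}(w-w_0)$. The slice at $w_0$ has a neighborhood that misses $F$, so we can take $N$ so large that
$$\Phi_\rho\big(B\cap z^{-1}(S_\rho)\big)\cap F=\emptyset. \tag{9}$$
Let $\tilde Y_\rho$ be the field of Step 2 for $\Phi_\rho$.

*Step 4: Passing to the limit.* We claim that $(\Phi_\rho)_*\tilde Y_\rho$ clears $F$ for some $\rho$. If not, each $\tilde Y_\rho$ has a complete orbit $\xi_\rho$ with
$$\Phi_\rho(\xi_\rho(\tau))\in F\qquad\text{for all }\tau. \tag{10}$$
These orbits lie in $F\cup Q$ and are uniformly Lipschitz. Along a sequence $\rho\to0$, they converge locally uniformly to a curve $\xi$. By (8) and Lemma III.4, on every time interval of length one,
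$$\int\|\dot\xi_\rho-Y(\xi_\rho)\|\,d\tau\le2\Lambda_0\sqrt{\Lambda\rho}.$$
Hence $\xi$ is a complete orbit of $Y$. Let $\mathcal T$ denote a compact time interval of length in $(0,1]$.

Suppose that $\xi(\mathcal T)$ misses $F$. Then so does $\xi_\rho(\mathcal T)$ for small $\rho$. By (10), all its points are moved by $\Phi_\rho$, so they lie in $Q\cap z^{-1}(U_\rho)$. By Lemma III.4, the curve $z\circ\xi_\rho$ has length at most $2\sqrt{\Lambda\rho}$ on $\mathcal T$. In the limit, $\xi(\mathcal T)\subset Q$ and $z$ is constant on it, contrary to (7).

Suppose that $\xi(\mathcal T)\subset B$. Then $\xi_\rho(\mathcal T)\subset B$ for small $\rho$. By (9) and (10), the curve $z\circ\xi_\rho$ avoids $S_\rho$ on $\mathcal T$. It therefore stays in one ball of radius $\rho$. In the limit $z$ is again constant, contrary to (7).

Since $M\setminus F$ and $B$ are open, these two cases show that $\xi$ lies in $F\setminus B$. This contradicts the choice of $Y$ and proves the claim. ∎

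*Proof of Theorem III.2.* Given $P$, let $Y$ be its gradient along $\Delta$ for some metric. Then $YP>0$ on $K$. So $Y$ has no zero on $K$ and its orbits leave $K$, which gives (T) and (E).

Conversely, assume (E) and (T). Extend and smooth the section in (T), and replace $M$ by a neighborhood of $K$ on which it does not vanish. Condition (E) persists, because a path can be stopped just after it first leaves $K$. By Lemma III.3, it suffices to show that $K$ is clearable. A cutoff then extends $P$ to the original manifold.

If $r=1$, a complete orbit of this section in $K$ would contain every horizontal path starting on it. This is excluded by (E).

Let $r\ge2$, and suppose that $K$ is not clearable. The intersection of a chain of non-clearable compact sets is non-clearable. Otherwise, by Lemma III.3, it would have a clearable neighborhood, and this neighborhood would contain a member of the chain. By Zorn's lemma, $K$ contains a minimal non-clearable compact set $F$. It is nonempty, since a nowhere-zero horizontal field exists.

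By (E), some horizontal path starts in $F$ and leaves it. At its first exit we find a point $\xi_0\in F$ and a horizontal field $W$ whose orbit through $\xi_0$ is outside $F$ at arbitrarily small positive times. In particular $W(\xi_0)\ne0$.

Choose coordinates centered at $\xi_0$ in which $W=\partial_w$. After a linear change of the other coordinates, $(dw,dz)$ is an isomorphism on $\Delta$ near $\xi_0$. Since $\partial_w$ is horizontal, $\Delta$ then has the form (6). Pick a small $w_0$ with $(w_0,0,0)\notin F$. A sufficiently thin box $B$ around the segment from $\xi_0$ to this point satisfies the slice hypothesis of Lemma III.5. The set $F\setminus B$ omits $\xi_0$, so it is clearable by minimality. Lemma III.5 then makes $F$ clearable, a contradiction. ∎

### C. The Safety Filter

Let $P$ be admissible, with $\gamma$ and $\eta$ chosen so that (5) holds. Let $u_{\rm ref}$ be a bounded, locally Lipschitz reference law on $\mathcal X_s$, and consider
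$$u^*=\operatorname*{argmin}_{u\in\mathbb R^m}\ \tfrac12\|u-u_{\rm ref}\|^2\qquad\text{s.t. (2) holds.} \tag{11}$$

**Theorem III.6.** Under Assumptions II.1 and II.2, an admissible multiplier exists if and only if (E) and (T) hold for $\Delta=\operatorname{im}g$ and $K=\mathcal I$. In that case the filter (11) has the following properties.

**P1.** The QP is feasible on all of $\mathcal X_s$. Its solution is
$$u^*=\begin{cases}u_{\rm ref}-\dfrac{(L_gP\,u_{\rm ref}-\mu)_+}{\|L_gP\|^2}\,L_gP^\top,& L_gP\ne0,\\[2mm] u_{\rm ref},& L_gP=0.\end{cases} \tag{12}$$
It is locally Lipschitz, and $\|u^*\|\le\|u_{\rm ref}\|+\kappa/D$.

**P2.** Every closed-loop solution starting in $\mathcal X_s$ exists and stays in $\mathcal X_s$ for all $t\ge0$, with
$$h_i(\xi(t))\ge e^{-\gamma t}h_i(\xi(0))+(1-e^{-\gamma t})\,\eta/\gamma. \tag{13}$$

**P3.** For $0<\varepsilon\le\eta/\gamma$, the functions $h_i-\varepsilon$ satisfy the usual CBF inequality on $\mathcal X_s$ with the common input $u^*$. Their safe set $\{\min_i h_i\ge\varepsilon\}$ contains $\{D\ge\varepsilon\max_{\mathcal C}e^P\}$, and on it $\|u^*\|=O(1/\varepsilon)$.

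*Proof.* The equivalence follows from Proposition III.1 and Theorem III.2.

We first prove **P1**. By (4) and (5), the feasible set is a half-space if $L_gP\ne0$, and is $\mathbb R^m$ otherwise. Formula (12) is the projection onto this set. The function $\mu$ is locally Lipschitz on $\mathcal X_s$, so (12) is locally Lipschitz where $L_gP\ne0$. Near a zero of $L_gP$ we have $L_gP\,u_{\rm ref}<\mu$ by (5), so $u^*=u_{\rm ref}$ there. The bound holds because projection is nonexpansive and the projection of $0$ has norm at most $\kappa/D$.

For **P2**, integrating $\dot h_i\ge\eta-\gamma h_i$ gives (13) on the maximal interval of existence in $\mathcal X_s$. Hence $h_i(\xi(t))\ge\min\{h_i(\xi(0)),\eta/\gamma\}$. The solution thus remains in a compact subset of $\mathcal X_s$ and exists for all time.

For **P3**, inequality (2) gives $\dot h_i+\gamma(h_i-\varepsilon)\ge\eta-\gamma\varepsilon\ge0$. The other claims follow from $D_i=h_ie^P$ and **P1**. ∎

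The next corollary shows when (T) can be ignored and what (E) means for the original system.

**Corollary III.7.** Let Assumptions II.1 and II.2 hold.

1. If the columns of $g$ are linearly independent, an admissible multiplier exists if and only if (E) holds.
2. For any $g$, the system extended by one angle $\sigma\in S^1$, with $\dot\sigma=u_0$, has an admissible multiplier if and only if (E) holds for (1).
3. If $q=1$, then (E) is equivalent to the following open-loop property. There are $c,d_0>0$ such that, from every state with $D=d\in(0,d_0]$, some measurable input with $\|u\|\le c/d$ raises $D$ to $2d$ within time $cd$ while keeping $D>0$.

*Proof.* In items 1 and 2, condition (T) is witnessed by a column of $g$ and by $\partial_\sigma$, respectively. The extra angle does not affect (E).

For item 3, assume (E) and apply the filter with $u_{\rm ref}=0$ to the extended system. By (13), $D(t)\ge c_1(d+t)$ for $t\in[0,1]$, with a constant $c_1>0$. Together with **P1**, this gives the required input.

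Now suppose that (E) fails at $\xi_0\in\mathcal I$ and that the open-loop property holds. Take initial states tending to $\xi_0$ with $D=d\to0$. The corresponding inputs satisfy $\int\|u\|\,dt\le c^2$ and act for a time at most $cd$. By Gronwall's inequality, the trajectory stays within $o(1)$ of the driftless trajectory that starts at $\xi_0$ with the same input. The latter remains in $\mathcal I$, where $L_fD\le0$. Hence $\dot D\le o(1)$ and $D\le d+o(d)$, a contradiction. ∎

For one constraint and independent inputs, therefore, the open-loop maneuvers of item 3 can always be organized into one smooth barrier and one Lipschitz feedback. This holds even if the maneuvers depend discontinuously on the initial state.

**Remark III.8.** Let $q=1$, and suppose that $L_fD<0$ at some boundary state. Where $L_fD$ attains its minimum on $\{D=0\}$, we have $L_gL_fD=0$, because the input fields are tangent to this set. Thus $D$ never has relative degree two on all of $\mathcal C$. The weaker condition of [6, Theorem 1], namely $L_gL_fD=0\Rightarrow L_fD\ge-\alpha(D)$, fails at the same state. Theorem III.6 needs neither.

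**Remark III.9.** Constant rank cannot be dropped from Theorem III.2. On $\mathbb R^2\times S^1$, take $K=\{\|x\|\le1\}$ and the fields
$$g_0=\partial_\theta+x\cdot\partial_x,\qquad g_j=(1-\|x\|^2)\,\partial_{x_j},\quad j=1,2.$$
Escape is possible from every point, and $g_0$ vanishes nowhere. A suitable $P$ would have $g_0P\ne0$ on the connected boundary of $K$, say $g_0P>0$. Its minimum over $K$ would then be an interior critical point.

## IV. Application to Vehicle Models

In this section the constraints depend only on positions and satisfy Assumption II.2. All examples are verified analytically.

### A. Unicycle

Consider $\dot p=v\,\vec o(\theta)$ and $\dot\theta=\omega$, where $\vec o=(\cos\theta,\sin\theta)$ and $v>0$ is constant. Turning to the direction $\nu$ of Assumption II.2 verifies (E). So a multiplier exists in every such workspace, including workspaces with corners.

Here it is explicit. Take a smooth $\chi(p,\theta)\ge0$ with zero set $\mathcal I$. Its mean $\bar\chi(p)$ over $\theta$ is positive by (E). For $\delta>0$, set
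$$P(p,\theta)=-\delta\int_0^\theta\Big(1-\frac{\chi(p,\vartheta)}{\bar\chi(p)}\Big)\,d\vartheta .$$
This function is $2\pi$-periodic in $\theta$, and $\partial_\theta P=-\delta$ on $\mathcal I$. It reproduces the heading dependence $e^{\delta\theta}$ of the second barrier in [1] on the incoming headings, and unwinds over the outgoing ones.

A controlled speed in a compact positive range is covered as well. Write $v=v_0+v_1\sin\sigma$ with $v_0>v_1>0$, and take $\dot\sigma$ as a second input. The same outgoing headings verify (E).

The situation changes if the speed follows the source-seeking law $v=k_1\langle\vec o,\nabla J\rangle$ of [1], with $k_1>0$ and $J$ smooth and strictly concave. Let $\{D_i\le0\}$ be a compact obstacle whose boundary lies in the free region $\{D\ge0\}$. The minimum of $J$ over the obstacle is attained on its boundary, where $\nabla J=-\lambda\nabla D_i$ with $\lambda\ge0$. At that position,
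$$L_fD_i=-k_1\lambda\,\langle\vec o,\nabla D_i\rangle^2\le0\qquad\text{for every heading}.$$
So (E) fails. With this speed law and steering as the only input, no multiplier is admissible. This rules out a safety margin in the sense of Definition II.1; it does not assert that the controller of [1] collides.

### B. Constant-Speed Point in $\mathbb R^k$

Consider $\dot p=o$ and $\dot o=(I-oo^\top)u$, with $o\in S^{k-1}$ and $k\ge2$. The workspace is a bounded domain $\{D>0\}$ with smooth boundary $\Gamma$. Condition (E) clearly holds.

The set $\mathcal I$ is a bundle of closed hemispheres over $\Gamma$. It deformation retracts onto the head-on states $o=-\nabla D/\|\nabla D\|$, over which $\Delta$ is the tangent bundle of $\Gamma$. Thus (T) holds exactly when $\Gamma$ carries a nowhere-zero tangent field. By the Poincaré–Hopf theorem and its converse, *an admissible multiplier exists if and only if every component of $\Gamma$ has Euler characteristic zero*. This is always so for even $k$. For $k=3$, every component must be a torus.

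This obstruction survives if the margin and the input bound are dropped. Suppose that a component has nonzero Euler characteristic. On each nearby level surface $\{D=d\}$, the gradient of $P$ with respect to $o$ then vanishes at some head-on state. There $\dot h=-e^{-P}(\|\nabla D\|+d\,L_fP)$ for every input. This stays bounded away from zero as $d\to0$, so $\dot h\ge-\alpha(h)$ fails for every class-$\mathcal K$ function $\alpha$.

### C. Aircraft and Fleets

Consider an aircraft that is steered by its roll and pitch rates:
$$\dot p=Re_1,\qquad \dot R=R\,(u_1\hat e_1+u_2\hat e_2),\qquad R\in SO(3),$$
where $\hat e_j$ is the cross-product matrix of $e_j$. The two input fields are independent, and their distribution is not integrable. By Euler angles they can reach every attitude, so (E) holds. Corollary III.7 gives a multiplier in every compact regular workspace. This includes workspaces with spherical obstacles, where the point model has none.

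Finally, consider $N$ such aircraft, or $N$ unicycles, with equal constant speeds. They must keep a separation $s>0$ inside a ball of radius $R_0>Ns$. The constraint functions are $\|p_j-p_l\|^2-s^2$ and $R_0^2-\|p_j\|^2$.

At a boundary configuration, split the vehicles into connected clusters of active separation constraints. For each cluster, choose a point $a$ that lies on no line through two of its vehicles. Give its vehicles the headings $o_j=(p_j-a)/\|p_j-a\|$. Then
$$\langle o_j-o_l,\,p_j-p_l\rangle=(\|p_j-a\|+\|p_l-a\|)\,(1-\langle o_j,o_l\rangle)>0,$$
so all its active pairs separate.

If the cluster touches the outer wall at $p_1$, take $a$ far away and nearly in the direction of $p_1$. Throughout the cluster, $\langle p_1,p_j\rangle\ge R_0^2-R_0(N-1)s>0$. Hence its vehicles on the wall also move inward.

These velocities verify both the regularity in Assumption II.2 and (E). For every $N$, a single smooth multiplier on the joint state space therefore makes all the constraints compatible. The centralized filter (12) is then safe from every collision-free configuration and every set of initial headings.

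## V. Conclusion

We have characterized when the multiplicative construction of [1] yields an admissible barrier, for compact regular constraint sets and constant-rank inputs that do not enter the first derivatives of the constraints. The only obstructions are failure of escape along the input fields and the absence of a nowhere-zero input direction over the incoming states. The second obstruction disappears for independent inputs, or after one angle is appended.

For input rank at least two, the general construction proves existence but gives no useful bound on $P$ or $\kappa$. The theorem concerns safety and does not address convergence to a source. It also does not cover unbounded speeds, as in the first barrier of [1]. Quantitative constructions and noncompact constraint sets remain open.
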